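# Mixing of Deterministic Hamiltonian Flows on Hilbert Spaces for a Dense Set of Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hybrid Monte-Carlo (HMC) alternates a Hamiltonian flow with random refreshment of the velocity. In finite dimensions the refreshment cannot be omitted, because the flow conserves energy. On a Hilbert space the energy is almost surely infinite, and we show that the flow alone can be mixing. We assume power laws for the variances of the Gaussian reference measure and for the frequencies of the linear flow. Let $k\ge4$, and consider any potential that is a uniform $C^k$ limit of smooth bounded functions of finitely many coordinates. After an arbitrarily $C^k$-small change of this potential, the deterministic flow is mixing for its Gibbs measure, and correlations of bounded Lipschitz observables decay polynomially. The same holds in $C^\infty$, with any prescribed subpolynomial rate. The results apply to the exact flow underlying Hilbert-space HMC and to semilinear wave equations on the circle. The perturbations depend on the position only, and are nonlocal.

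The proof adds weak Gaussian random potentials at a sequence of scales. For each scale we establish (i) that typical trajectories avoid their own past for a stretched-exponential time; (ii) relaxation on energy surfaces, whatever the dynamics produced by the earlier scales; and (iii) concentration of the correlations, so that one realization works on overlapping time windows.

## 1. Introduction

Many problems in Bayesian inference and statistical mechanics lead to a probability measure $\pi$ on a separable Hilbert space $\mathcal H$ of the form

$$\frac{d\pi}{d\pi_0}(q)\propto\exp\bigl(-\Phi(q)\bigr),\qquad \pi_0=N(0,\mathcal C). \tag{1}$$

Beskos, Pinski, Sanz-Serna and Stuart [2] built an HMC method for such measures on the case $\Omega=I$ of the system

$$\frac{dq}{dt}=\Omega v,\qquad \frac{dv}{dt}=-\Omega q-\Omega\,\mathcal C\,\nabla\Phi(q). \tag{2}$$

They proved that its flow preserves the Gibbs measure $\Pi=\pi\otimes\pi_0$, and they observed that its Hamiltonian is infinite $\Pi$-almost surely. Other choices of the frequency operator $\Omega$ turn (2) into a semilinear wave equation.

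In [2] the infinite energy is a difficulty to be circumvented. It also removes the evident obstruction to sampling by the flow alone. One may therefore ask whether (2), with no refreshment, noise or thermostat, can carry every absolutely continuous initial law to $\Pi$. Our aim is to prove that it does, at a quantitative rate, for a dense set of potentials. The hypotheses are power laws for the spectra of $\mathcal C$ and $\Omega$, and density refers to the $C^k$ or $C^\infty$ closure of the smooth bounded potentials of finitely many coordinates.

The convergence theorems for exact Hilbert-space HMC in [5, 10] rely on repeated refreshment. For deterministic Hamiltonian PDEs, Gibbs measures and their invariance have been studied since [9, 13, 6, 17], but invariance gives only recurrence. Return to equilibrium is known for a finite system coupled to a reservoir with continuous spectrum, into which disturbances disperse [11]. In (2) the linear flow has pure point spectrum, and for $\Omega=I$ it is periodic. We know of no earlier proof of mixing for a system (2) of this kind.

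KAM theory points in the opposite direction. In finite dimensions, $C^\infty$-generic Hamiltonians are not ergodic on their energy surfaces [16], and some Hamiltonian PDEs have many almost-periodic solutions [3]. However, the smoothness needed for invariant tori to persist grows with the number of degrees of freedom [7]. A Hilbert space always has unused modes, so a perturbation can involve far more degrees of freedom than the number of derivatives in which it is small.

Several of our ingredients have precedents. Velocity diffusion in a weak random potential, and the role of self-avoidance, come from stochastic acceleration [12]. The environment is explored along the path as in [15]. Independent random perturbations at several scales were recently used to prove $C^1$-generic ergodicity of volume-preserving diffeomorphisms [18]. We also use the overlap argument for Markov chains [14], the two-particle argument for random environments [4], and the idea of obtaining mixing from overlapping time windows [8].

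Section 2 introduces coordinates and computes the effect of a weak random potential in $\mathbb R^N$. Section 3 states the results and gives the construction. The proofs are in Section 4. Section 5 applies the results to HMC and to wave equations, and Section 6 concludes. The Appendix contains the facts we need about Gaussian fields.

## 2. Dynamics of the First $N$ Modes

### 2.1. Coordinates and Energy

Let $\{\phi_i\}_{i\ge1}$ be an orthonormal basis with $\mathcal C\phi_i=\lambda_i^2\phi_i$ and $\Omega\phi_i=\omega_i\phi_i$. For the first $N$ modes put

$$x_i=\frac{q_i}{\lambda_i\omega_i},\qquad p_i=\frac{v_i}{\lambda_i},\qquad u=(\Omega x,p)\in\mathbb R^{2N}.$$

Then (2) gives

$$\dot x=p,\qquad \dot p=-\Omega^2x-\nabla_x\Phi . \tag{3}$$

Under $\Pi_0=\pi_0\otimes\pi_0$ the vector $u$ is standard Gaussian.

If $\Phi$ depends only on these modes, the energy $\frac12|u|^2+\Phi$ is conserved, and the flow is not ergodic. The relative fluctuations of this energy are, however, only of order $N^{-1/2}$. We shall therefore produce mixing on energy surfaces for an increasing sequence of values of $N$.

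### 2.2. A Weak Random Potential

The following calculation identifies the noise and the friction exerted on a moving particle by an isotropic random potential.

**Lemma 2.1.** *Let $W$ be a smooth centred Gaussian field on $\mathbb R^N$ with covariance $K(|x-x'|)$, where $K$ is nonincreasing, $K(0)=\delta^2$ and $K=0$ on $[2\epsilon,\infty)$. Put*

$$\nu=-\int_0^\infty\frac{K'(r)}r\,dr\ \ge\ \frac{\delta^2}{2\epsilon}.$$

*Let $\bar x(s)=x+sp$ and $\tau|p|\ge2\epsilon$. Then, for every unit vector $e$,*

$$\operatorname{Var}\int_0^\tau e\cdot\nabla W(\bar x(s))\,ds\le\frac{4\tau\nu}{|p|}+\frac{8\delta^2}{|p|^2}, \tag{4}$$

*and*

$$\mathbb E\int_0^\tau\!\!\int_{-\tau}^s(s-s')\,\nabla^2W(\bar x(s))\,\nabla W(\bar x(s'))\,ds'\,ds=-\tau\nu(N-1)\frac p{|p|^3}. \tag{5}$$

*Proof.* If $e\perp p$, the integrand in (4) has covariance $-K'(r)/r\ge0$, where $r=|s-s'||p|$. The variance is then at most $2\tau\nu/|p|$. If $e=p/|p|$, the integral is a difference of two values of $W/|p|$. Decomposing a general $e$ gives (4).

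We have $\mathbb E[\nabla^2W(x)\nabla W(x')]=-\nabla\Delta K(x-x')$, where $\Delta K=K''+(N-1)K'/r$. Hence the left side of (5) equals

$$-\frac{\tau p}{|p|^3}\int_0^\infty r\,(\Delta K)'(r)\,dr=\frac{\tau p}{|p|^3}\int_0^\infty\Delta K(r)\,dr .$$

Since $K'(0)=0$, this is the right side. □

## 3. The Results

### 3.1. Assumptions on $\mathcal C$, $\Omega$ and $\Phi$

The following condition is in force throughout.

**Condition 3.1.** *There are $\kappa>1/2$ and $\mu\in[0,2\kappa]$ such that $\lambda_i\asymp i^{-\kappa}$ and $\omega_i\asymp i^{\mu}$.*

Thus $\mathcal C$ is trace class and $\Omega\mathcal C$ is bounded. A *cylinder potential* is a smooth function of finitely many coordinates $q_i$ that is bounded together with each of its derivatives. Put

$$\|\Phi\|_k=\max_{0\le r\le k}\ \sup_{q\in\mathcal H}\|D^r\Phi(q)\| .$$

Let $\mathcal P^k$ be the closure of the cylinder potentials in this norm. Let $\mathcal P^\infty=\bigcap_k\mathcal P^k$, with the topology given by all the norms.

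### 3.2. Flow

We write $z=(q,v)$, and $\Pi_\Phi$ for the probability measure proportional to $e^{-\Phi(q)}\Pi_0(dz)$.

**Proposition 3.1.** *For $\Phi\in\mathcal P^2$, the mild solutions of (2) define a global flow $\Xi_\Phi^t$ on $\mathcal H\times\mathcal H$ that preserves $\Pi_\Phi$.*

For $\Omega=I$ this is contained in [2, Proposition 3.2 and Theorem 3.1].

### 3.3. Mixing

Let $\mathrm{BL}$ be the set of 1-Lipschitz functions from $\mathcal H\times\mathcal H$ to $[-1,1]$, and define

$$\mathsf c_\Phi(t)=\sup_{f,g\in\mathrm{BL}}\Bigl|\int f\,(g\circ\Xi_\Phi^t)\,d\Pi_\Phi-\Pi_\Phi(f)\,\Pi_\Phi(g)\Bigr| .$$

**Theorem 3.1.** *Under Condition 3.1 there is $\alpha_*\in(0,1)$, depending only on $\kappa$, with the following property. For every integer $k\ge4$, the potentials $\Phi$ such that*

$$\mathsf c_\Phi(t)=O\bigl(t^{-\alpha_*/k^2}\bigr),\qquad t\to\infty,$$

*are dense in $\mathcal P^k$.*

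**Theorem 3.2.** *Assume Condition 3.1, and let $\alpha(t)$ be any positive function decreasing to zero. The potentials $\Phi$ such that $\mathsf c_\Phi(t)\to0$ and $\mathsf c_\Phi(t)=O(t^{-\alpha(t)})$ are dense in $\mathcal P^\infty$.*

**Corollary 3.1.** *For the potentials in these theorems:*

*(i) The flow is mixing. For every probability measure $\Gamma\ll\Pi_\Phi$ and every Borel set $A$, we have $\Gamma(\Xi_\Phi^{-t}A)\to\Pi_\Phi(A)$ as $t\to\infty$.*

*(ii) For every $T>0$ and $f\in L^1(\Pi_\Phi)$, the average $n^{-1}\sum_{m=1}^nf(\Xi_\Phi^{mT}z)$ converges to $\Pi_\Phi(f)$ for $\Pi_0$-almost every $z$.*

*(iii) In the case of Theorem 3.1, and for $f\in\mathrm{BL}$, the mean square error of this average under $\Pi_0$ is $O(n^{-\alpha_*/k^2})$.*

**Remark 1.** For $\Omega=I$, no potential in $\mathcal P^2$ gives faster than polynomial decay. Indeed, for $t\in2\pi\mathbb N$, Duhamel's formula gives $|v_i(t)-v_i(0)|\le\lambda_i^2t\|\Phi\|_1$. Take $f=g=\lambda_i\sin(v_i/\lambda_i)$, with $i$ chosen so that $\lambda_it$ is comparable to a small constant. Then $\mathsf c_\Phi(t)\ge ct^{-2}$ at these times.

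### 3.4. Construction

Fix a smooth function $\psi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1,\infty)$. Lemma A.1 provides a smooth, nonnegative, radially nonincreasing function $\chi$, supported in the unit ball of $\mathbb R^N$, with

$$\|\chi\|_{L^2}=1,\qquad \|\partial^\beta\chi\|_{L^2}\le N^{2|\beta|}\quad\text{for }|\beta|\le N/2. \tag{6}$$

Let $b$ be a large integer, depending only on $\kappa$, to be fixed in Subsection 4.1. A scale is specified by a large even integer $N$ and an integer $k$ with $4\le k\le\log N$. Put

$$\epsilon=N^{-b},\quad\delta=\epsilon^{2k},\quad\eta=N^{-2\kappa-2},\quad\tau=\frac{20\epsilon}{\sqrt N},\quad n=\delta^{-8},\quad n_*=\lfloor e^{\sqrt N}\rfloor,$$

and $I=\{i:N/2<i\le N\}$.

---

*The perturbation $U+V$ at one scale:*

(i) Choose $\varpi_i\in[\omega_i,\omega_i+\eta]$, $i\in I$, such that for each $t\in\{\tau,2\tau,\dots,n_*\tau\}$ at least $N/4$ indices satisfy
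$$|\sin(\varpi_it/2)|\ge\tfrac1{100}\min(1,\eta t). \tag{7}$$

(ii) Set $U=\frac12\,\psi\bigl(\sum_{i\in I}q_i^2\bigr)\sum_{i\in I}(\varpi_i^2-\omega_i^2)x_i^2$.

(iii) Draw a white noise $\zeta$ on $\mathbb R^N$, with law $\mathbb P$. Set $w=\chi*\zeta$ and $W(x)=\delta\,w(x/\epsilon)$.

(iv) Let $\mathcal G$ be the event that $\|D^rw(X)\|\le N^{3r+1}$ for all $|X|\le N/\epsilon$ and $0\le r\le k$. Set $V=\mathbf 1_{\mathcal G}\,\psi(|x|^2/N^2)\,W(x)$.

---

Table 1: The potential $U$ detunes the modes in $I$, and $V$ scatters the first $N$ modes.

**Lemma 3.1.** *For large $N$, the choice in (i) is possible, $\mathbb P(\mathcal G^c)\le\exp(-N^{3/2})$, and $\|U\|_r+\|V\|_r\le C_rN^{-2}$ for $r\le k$.*

The theorems rest on the next proposition. It makes no assumption on the dynamics generated by $\Phi^-$, which may be integrable, chaotic or a mixture of the two.

**Proposition 3.2.** *Let $\alpha_0=\min\bigl(\frac12,\frac{2\kappa-1}8\bigr)$. For each $B>0$ there are $N_0$ and $C$ such that the following holds for even $N\ge N_0$ and $4\le k\le\log N$. Let $\Phi^-$ be a cylinder potential of the first $N/2$ coordinates with $\|\Phi^-\|_4\le B$. Let $\Phi^+\in\mathcal P^4$ satisfy $\|\Phi^+\|_4\le\delta^{30}$. Suppose both are deterministic, and put $\Phi=\Phi^-+U+V+\Phi^+$. Then, with probability at least $1-1/N$,*

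$$\mathsf c_\Phi(t)\le CN^{-\alpha_0}\qquad\text{for all }\ \delta^{-8}\le t\le\exp(N^{1/3}).$$

## 4. Proofs

### 4.1. Preliminaries

Constants $C,c>0$ may depend on $B$ and on the operators in Condition 3.1. The letter $L$ denotes a power $N^a$ whose exponent depends only on $\kappa$, and not on $b$ or $k$. It may change from one occurrence to the next. Only finitely many such powers occur, and we fix $b\ge\kappa+7$ so large that all of them are at most $\epsilon^{-1/4}$. Note that $\delta\le\epsilon^8$.

A quantity is *negligible* if it is at most $Ce^{-cN}$ in absolute value. An event is negligible if its probability is. This property survives multiplication by $\exp(O(\sqrt N))$, and hence by any fixed power of $n_*$ or $1/\delta$.

*Proof of Proposition 3.1.* The linear part of (2) generates a unitary group, and the nonlinearity is globally Lipschitz. For a cylinder potential, invariance follows from Liouville's theorem and conservation of energy in the modes involved, since the other modes just rotate. For $\Phi\in\mathcal P^2$, approximate by cylinder potentials. The flows converge by Gronwall's inequality, and the densities converge uniformly. □

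*Proof of Lemma 3.1.* Choose the $\varpi_i$ independently and uniformly. The set $\{|\sin|<s\}$ consists of intervals of length at most $\pi s$ whose centres are $\pi$ apart. It therefore fills at most a fraction $s+2\pi s/\ell$ of any interval of length $\ell$. With $\ell=\eta t/2$, each index violates (7) with probability at most $1/4$. By Hoeffding's inequality, more than half of them do so with probability at most $e^{-N/16}$. A union bound over $t$ proves the first claim.

The second claim is Lemma A.2. For the third, $\|U\|_r\le C_r\eta N^{2\kappa}$. Since $|x|\le CN^\kappa|q|$, we also have $\|V\|_r\le C_r\delta N^{3r+1}(N^\kappa/\epsilon)^r$. This suffices because $b\ge\kappa+7$. □

Until the end of Subsection 4.4 we work in the setting of Proposition 3.2. Put

$$H(u)=\tfrac12|u|^2+\Phi^-+U,\qquad \Pi'=\Pi_{\Phi^-+U+\Phi^+}.$$

Unless stated otherwise, the pair $(z,\zeta)$ has law $\mathbb Q=\Pi'\otimes\mathbb P$. We let $z(t)$ be the trajectory from $z$ for the potential $\Phi$ *with the factor $\mathbf 1_{\mathcal G}$ omitted*. This is the true trajectory on $\mathcal G$. For every $\zeta$, the force at the scaled position $X=x/\epsilon$ depends only on the noise within distance one of $X$. A subscript $m$ denotes the value at time $m\tau$.

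On $\mathcal G$ we have $d\Pi_\Phi/d\Pi'=1+O(\delta N)$, and both measures have densities with respect to $\Pi_0$ that are bounded above and below. By Proposition 3.1,

$$\mathbb Q\bigl(z(t)\in\cdot\mid\zeta\bigr)\le C\,\Pi_0\qquad\text{for all }t\in\mathbb R,\ \zeta\in\mathcal G. \tag{8}$$

Fix a small absolute constant $\vartheta\le1/100$, to be chosen in Lemma 4.1. A state is *regular* if $|p|/\sqrt N$ and $|\Omega x|/\sqrt N$ both lie in $[1-\vartheta,1+\vartheta]$. Irregular states form a $\Pi_0$-negligible set. Near a regular state both cutoffs in Table 1 equal one. On $\mathcal G$ we have $|\dot p|\le L$ during a step of duration $\tau$ that starts from a regular state. Thus $X$ moves almost in a straight line, through a distance close to $20$.

**Exploration.** Let $[X]$ be a nearest point of $N^{-1}\mathbb Z^N$ to $X$. Let $\sigma$ be the first index $m\ge0$ at which one of the following failures occurs:

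- (F1) $z_m$ is not regular;
- (F2) $m\ge1$ and $|p(t)-p_{m-1}|>\sqrt\epsilon$ at some time of the preceding step;
- (F3) $|X_m-X_l|\le100$ for some $0\le l\le m-10$.

For $m<\sigma$, let $D_m$ be the union of the ball of radius $3$ about $[X_0]$ and the neighbourhoods of radius $2$ of the segments from $[X_l]$ to $[X_l+\tau p_l/\epsilon]$, for $l<m$. For $m\ge\sigma$, put $D_m=\mathbb R^N$. Let $\mathcal F_m$ be generated by $z$, $D_m$ and $\zeta|_{D_m}$.

Until (F2) occurs, the path stays within $o(1)$ of these segments. So the path up to time $m\tau$ and the event $\{\sigma>m\}$ are $\mathcal F_m$-measurable. The set $D_m$ takes countably many values, and $\{D_m=A\}$ is determined by $z$ and $\zeta|_A$. Splitting according to $A$ shows that

$$\text{given }\mathcal F_m,\text{ the restriction of }\zeta\text{ to the complement of }D_m\text{ is white noise.} \tag{9}$$

On $\{\sigma>m\}$, the last ten steps are collinear up to $o(1)$, and the earlier ones are far from $X_m$. Therefore

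$$D_m\cap\{|X-X_m|\le70\}\ \text{ lies within distance }3.1\text{ of the half-line }X_m-\mathbb R_+p_m. \tag{10}$$

### 4.2. Absence of Returns

**Lemma 4.1.** *If $\vartheta$ is small enough, the event $\{\sigma\le n_*\}$ is negligible.*

*Proof.* By (8) and the bound $|\dot p|\le L$, only (F3) needs attention. We show that, in any prescribed direction, the modes in $I$ follow a damped linear system.

*Step 1: one time step.* Lemma 2.1 applies to $W$, since a convolution of radially nonincreasing functions is radially nonincreasing. Put $\gamma=\nu/\sqrt N$. By (6),

$$10\delta^2/N\le\gamma\tau\le\delta^2L .$$

Let $y=(x_i)_{i\in I}$ and $\xi=\varpi y+\mathrm i\dot y$. Define the real-linear map $A\xi=-\mathrm i\varpi\xi-\mathrm i\gamma\operatorname{Im}\xi$. The explicit solution of the damped oscillator gives, uniformly in $t\ge0$,

$$\|e^{tA}\|\le2e^{-\gamma t/2},\qquad e^{tA}=e^{-\gamma t/2-\mathrm i\varpi t}+O(\gamma). \tag{11}$$

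Since $\Phi^-$ does not depend on $y$, on $\mathcal G\cap\{\sigma>m\}$ we have

$$\xi_{m+1}=e^{-\mathrm i\varpi\tau}\xi_m-\mathrm i\int_0^\tau e^{-\mathrm i\varpi(\tau-s)}\nabla_yW\bigl(x(m\tau+s)\bigr)\,ds+O(\delta^3). \tag{12}$$

In particular, $|\xi_{m+1}-e^{\tau A}\xi_m|\le\delta L$.

Now let $m\ge1$ and $\sigma>m-1$. For $|s|\le\tau$, let $x^0(s)$ be the trajectory of $H$, and $\bar x(s)$ the uniform straight motion, that start from $(x_{m-1},p_{m-1})$ at $s=-\tau$. Both are $\mathcal F_{m-1}$-measurable, and $|x^0-\bar x|\le\epsilon^2L$. On $\mathcal G$ we have $\|D^rW\|\le\delta\epsilon^{-r}L$ for $r\le4$. Hence (3) gives

$$x(m\tau+s)-x^0(s)=-\int_{-\tau}^s(s-s')\nabla W(\bar x(s'))\,ds'+O(\delta\epsilon^2L),$$

and the left side is $O(\delta\epsilon L)$. By Taylor's formula, the integral term of (12) equals

$$Y_m+\mathrm iQ_m+O(\delta^2\epsilon L).$$

Here $Y_m$ is the same term with $x^0(s)$ in place of $x(m\tau+s)$, and $Q_m$ is the $y$-component of the double integral in (5).

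By (10), the noise that determines $W$ near $x^0(s)$ and $\bar x(s)$, for $0\le s\le\tau$, lies outside $D_{m-1}$. So $Y_m$ is centred Gaussian given $\mathcal F_{m-1}$. Replacing $x^0$ by $\bar x$ and the rotation by the identity changes its standard deviations by at most $\delta\epsilon L$. By (4), its variance in every direction is at most $C_0\gamma\tau$. Here and below in this proof, $C_0$ denotes an absolute constant.

Each product in $Q_m$ has a factor that depends only on unexplored noise. Its conditional mean is therefore the full covariance, and (5) gives

$$\bigl|\mathbb E[Q_m\mid\mathcal F_{m-1}]+\gamma\tau\,\dot y_{m-1}\bigr|\le C_0\vartheta\gamma\tau\sqrt N .$$

On $\mathcal G$ we have $|Q_m|\le\delta^2L$. Let $Q_m'=Q_m$ when this bound holds, and $Q_m'=0$ otherwise. By the tail bound in Lemma A.2, $\mathbb E[|Q_m-Q_m'|;\sigma>m-1]$ is negligible. Outside a negligible event, the conditional means of $Q_m$ and $Q_m'$ thus differ by at most $\delta^3$ for all $m\le n_*$.

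Put

$$M_m=\mathbf 1_{\{\sigma>m-1\}}\bigl(Y_m+\mathrm iQ_m'-\mathrm i\,\mathbb E[Q_m'\mid\mathcal F_{m-1}]\bigr).$$

This vector is $\mathcal F_{m+1}$-measurable. Given $\mathcal F_{m-1}$, it is centred and sub-Gaussian in every direction, with variance proxy $C_0\gamma\tau$. For a regular state,

$$e^{\tau A}\xi=e^{-\mathrm i\varpi\tau}\xi-\mathrm i\gamma\tau\dot y+O(\delta^2\epsilon L).$$

Also $\delta^2\epsilon L\le\vartheta\gamma\tau$. We conclude that, outside a negligible event,

$$\bigl|\xi_{m+1}-e^{\tau A}\xi_m-M_m\bigr|\le C_0\vartheta\gamma\tau\sqrt N\qquad\text{for }1\le m<\min(\sigma,n_*). \tag{13}$$

*Step 2: many time steps.* Fix $l$ and $m$ with $l+10\le m\le n_*$, and put $t=(m-l)\tau$. We estimate $|X_m-X_l|$ on $\mathcal G\cap\{m\le\sigma\}$. If $t\le\sqrt\epsilon$, then

$$|x_m-x_l|\ge t|p_l|-Lt^2>100\epsilon .$$

Suppose now that $t>\sqrt\epsilon$, and put

$$\Lambda=\operatorname{Re}\bigl[(e^{-\gamma t/2-\mathrm i\varpi t}-1)\,\xi_l\bigr].$$

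For $0\le s\le1$ we have $|se^{\mathrm i\phi}-1|\ge|\sin(\phi/2)|$. If $z_l$ had law $\Pi_0$, the coordinates of $\Lambda$ would be independent centred Gaussians with variances at least $\sin^2(\varpi_it/2)$. By (7), (8) and the lower tail of the chi-square law, outside a negligible event

$$|\Lambda|\ge\tfrac1{300}\sqrt N\min(1,\eta t). \tag{14}$$

The direction $e=\Lambda/|\Lambda|$ is $\mathcal F_l$-measurable. Use the bound $\delta L$ for the first step, and iterate (13) for the others. The terms $e\cdot\operatorname{Re}\bigl(e^{(m-1-j)\tau A}M_j\bigr)$, for $l<j<m$, form two martingale difference sequences, one for each parity of $j$. By (11), their variance proxies sum to at most $C_0\min(1,\gamma t)$. The exponential martingale inequality gives, outside a negligible event,

$$\bigl|e\cdot\operatorname{Re}(\xi_m-e^{tA}\xi_l)\bigr|\le\delta L+C_0\vartheta\sqrt N\min(1,\sqrt{\gamma t}). \tag{15}$$

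Since $t>\sqrt\epsilon\ge\gamma/\eta^2$, we have $\sqrt{\gamma t}\le\eta t$. Choose $\vartheta$ so that $C_0\vartheta\le1/600$. Then (11), (14) and (15) give

$$|\varpi(y_m-y_l)|\ge\tfrac1{600}\sqrt N\min(1,\eta t)-\delta L\ge\sqrt\epsilon/L .$$

Hence $|X_m-X_l|>100$. A union bound over $l$ and $m$ completes the proof. □

### 4.3. Relaxation on an Energy Surface

We first leave out $\Phi^+$ and define an auxiliary Markov operator. Fix $E$ with $|E/N-1|\le1/20$. Let $d\theta$ be the uniform probability measure on the unit sphere $\mathbb S\subset\mathbb R^{2N}$.

As functions of $u$, the potentials are bounded and have bounded gradients. So, for $\zeta\in\mathcal G$, the surface $\{H+V=E\}$ is a radial graph $u=r(\theta)\theta$. The time-$\tau$ flow of $H+V$ induces a map $S_\zeta$ of $\mathbb S$. By Liouville's theorem, this map preserves $\varrho\,d\theta$, where

$$\varrho(\theta,\zeta)=\Bigl(\frac{r^2}{2E}\Bigr)^{N-1}\frac r{\partial_r(H+V)}\in[C^{-1},C]. \tag{16}$$

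The bounds hold because $r^2/2=E+O(1)$ and $\partial_r(H+V)=r+O(1)$. For $\zeta\notin\mathcal G$, put $S_\zeta=\mathrm{id}$ and $\varrho=1$.

Let $u^\circ(\theta)$ be the point of the ray $\mathbb R_+\theta$ at which $H=E$. Write $X^\circ$ and $p^\circ$ for its scaled position and its momentum. On $\mathcal G$ we have $|r\theta-u^\circ|\le\delta N$. Let $B(\theta)$ be the ball of radius $5$ about $[X^\circ]$.

For bounded functions of $(\theta,\zeta)$, define

$$\mathsf TG(\theta,\zeta)=G(S_\zeta\theta,\zeta),$$

and let $\mathsf R$ integrate out the noise outside $B(\theta)$. We call $G$ *local* if it depends only on $\theta$ and $\zeta|_{B(\theta)}$. Two noises in $\mathcal G$ that agree on $B(\theta)$ give the same value of $\varrho$. Consequently $\varrho-\mathsf R\varrho$ is negligible in $L^1(d\theta\otimes\mathbb P)$.

Call $\theta$ *admissible* if $|p^\circ|/\sqrt N\in[0.9,1.1]$. All directions outside a negligible set are admissible. For such a direction, choose Euclidean coordinates $X=(X^1,X')$ in which the segment from $X^\circ$ to $X^\circ+\tau p^\circ/\epsilon$ is $\{se_1:|s|\le\ell\}$. Then $9\le\ell\le11$.

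Put $\bar\chi(X')=\int\chi(s,X')\,ds$. The $2N-1$ functions

$$\bar\chi(X'),\qquad\partial_i\bar\chi(X'),\qquad X^1\partial_i\bar\chi(X')\qquad(2\le i\le N), \tag{17}$$

restricted to $|X^1|\le1$, are mutually orthogonal by symmetry. Their $L^2$ norms are at least $1/L$. Indeed, (6) and $\chi\ge0$ give $\|\bar\chi\|_{L^2}^2=\int(\chi*\chi)(se_1)\,ds\ge1/L$. Also $\|\partial_i\bar\chi\|_{L^2}\ge\|\bar\chi\|_{L^2}$, because $\bar\chi$ is supported in the unit ball.

Let $h_1,\dots,h_{2N-1}$ be these functions, normalized in $L^2$. Their supports are at distance at least $8$ from both ends of the segment. The next lemma shows that the corresponding components of the noise absorb small errors.

**Lemma 4.2.** *Let $\theta$ be admissible. Let $w^\perp$ be a function whose derivatives of order at most $4$ are bounded by $N^{14}$ within distance one of the segment. For $a\in\mathbb R^{2N-1}$ with $|a|\le N$, solve the equations of*

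$$H+\delta\Bigl(w^\perp+\sum_ia_i\,\chi*h_i\Bigr)(x/\epsilon)$$

*from a fixed point within $\delta N^2$ of $u^\circ$. Let $\Theta(a)=u(\tau)/|u(\tau)|$.*

*Let $\rho\le\delta^{5/2}$. Define $\tilde\Theta(a)$ in the same way, after moving the initial point by a fixed vector of length at most $\rho$ and adding a force $F(t,a)$ with $|F|,\|D_aF\|\le\rho$. If $a$ is standard Gaussian, the total variation distance between the laws of $\Theta(a)$ and $\tilde\Theta(a)$ is at most $\rho\delta^{-2}$ plus a negligible quantity, however the maps are defined for $|a|>N$.*

*Proof.* Use the position $X$ and the time $s=-\ell+t|p^\circ|/\epsilon$. In these variables the force due to $H$ and its first two derivatives are $O(\epsilon L)$, and the path stays within $\epsilon L$ of $se_1$. Let $Z(a)$ be the terminal value of $(X,dX/ds)$. The variational equations give

$$D_aZ=\frac\delta{|p^\circ|^2}\bigl(\mathsf M+O(\epsilon L)\bigr),\qquad D_a^2Z=O(\delta^2L),$$

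where, with $h_a=\sum a_ih_i$,

$$\mathsf Ma=-\int_{-\ell}^\ell\bigl(\ell-s,\,1\bigr)\,\nabla(\chi*h_a)(se_1)\,ds .$$

For $i\ge2$, direct integration gives

$$\int\partial_i(\chi*h_a)(se_1)\,ds=-\langle h_a,\partial_i\bar\chi\rangle,\qquad\int s\,\partial_i(\chi*h_a)(se_1)\,ds=-\langle h_a,X^1\partial_i\bar\chi\rangle .$$

Similarly, $\int s\,\partial_1(\chi*h_a)(se_1)\,ds=-\langle h_a,\bar\chi\rangle$. By the properties of (17), $|\mathsf Ma|\ge|a|/L$.

In the coordinates $u$, the derivative of the terminal point is therefore bounded below by $\delta\epsilon/L$. The potential near both ends of the segment is independent of $a$. By conservation of energy, all terminal points lie on one hypersurface. Its normal is $u+O(1)$, so radial projection from it to $\mathbb S$ has derivative bounded below by $1/L$. Thus $D\Theta$ is an isomorphism onto the tangent space of $\mathbb S$, and

$$\|(D\Theta)^{-1}\|\le\frac L{\delta\epsilon},\qquad\|D^2\Theta\|\le\delta^2L .$$

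Use as a chart the orthogonal projection onto the tangent space at $\Theta(0)$, followed by $D\Theta(0)^{-1}$. In this chart $\Theta$ is within $\delta L/\epsilon$ of the identity in $C^2$, on $|a|\le N$. Gronwall's inequality in the original variables gives $\|\tilde\Theta-\Theta\|_{C^1}\le\rho L$.

It follows that $\Theta^{-1}\circ\tilde\Theta$ is defined and injective on $|a|\le N/2$, and is within $\rho L/(\delta\epsilon)$ of the identity in $C^1$. It changes the Gaussian density by a factor $1+O(\rho L/(\delta\epsilon))$. The event $|a|>N/2$ is negligible, and the lemma follows. □

We shall apply this with $a_i=\zeta(h_i)$ and $w^\perp=w-\chi*h_a$, which are independent. By (6), $w^\perp$ satisfies the required bound on $\mathcal G\cap\{|a|\le N\}$.

**Lemma 4.3.** *Let $\mathsf m_E$ be the probability measure proportional to $\varrho\,d\theta\,d\mathbb P$. If $G_0$ is local and $|G_0|\le1$, then $(\mathsf{RT})^nG_0-\mathsf m_E(G_0)$ is negligible in $L^2(d\theta\otimes\mathbb P)$, uniformly in $E$.*

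*Proof.* In this proof, expectations without a subscript refer to $d\theta\otimes\mathbb P$. Let $G$ be local with $|G|\le1$, and put $F=\mathsf TG$. We claim that, up to a negligible error,

$$\operatorname{Var}F\le C\delta^{-6}\,\mathbb E|F-\mathsf RF|^2. \tag{18}$$

Write $\theta=\mathsf g/|\mathsf g|$, with $\mathsf g$ standard Gaussian. Consider two moves. In the first, $\mathsf g$ is replaced by $\cos(\delta^3)$ times itself plus $\sin(\delta^3)$ times an independent copy. In the second, the same is done to $\zeta|_{B(\theta)}$. Both moves preserve the law. Let $\tilde F$ be the value of $F$ after a move.

By the Hermite expansion, each move has spectral gap $1-\cos(\delta^3)$ in the variable on which it acts. Apply the Efron–Stein inequality first to $(\theta,\zeta)$, and then, for fixed $\theta$, to the noise inside and outside $B(\theta)$. This gives

$$\operatorname{Var}F\le\mathbb E|F-\mathsf RF|^2+C\delta^{-6}\sum_{\text{moves}}\mathbb E|F-\tilde F|^2. \tag{19}$$

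Condition on everything except $a$. Outside a negligible event, either move is covered by Lemma 4.2 with $\rho=\delta^{5/2}$. For the second move this uses Lemma A.2 with the set $B(\theta)$.

The ball attached to the terminal direction is disjoint from $B(\theta)$ and from the supports of the $h_i$. Since $G$ is local, $F$ and $\tilde F$ are, outside a negligible event, the *same* function of $\Theta(a)$ and of $\tilde\Theta(a)$ respectively.

If two laws are within $1/2$ in total variation, the two means of a function have squared difference at most four times the sum of its two variances. This follows by integrating against the common part of the laws. Therefore, up to a negligible error,

$$\mathbb E|F-\tilde F|^2\le C\,\mathbb E\bigl[\operatorname{Var}_aF+\operatorname{Var}_a\tilde F\bigr].$$

The value of $\mathsf RF$ does not depend on $a$, either before or after the move. So each of the two variances has expectation at most $\mathbb E|F-\mathsf RF|^2$. With (19), this proves (18).

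The operator $\mathsf T$ preserves $\mathsf m_E$. The operator $\mathsf R$ is a conditional expectation for the weight $\mathsf R\varrho$, which differs negligibly from $\varrho$. Up to negligible errors, $\mathsf{RT}$ therefore preserves $\mathsf m_E$-means, and by (16) and (18)

$$\operatorname{Var}_{\mathsf m_E}(\mathsf{RT}G)=\operatorname{Var}_{\mathsf m_E}G-\|F-\mathsf RF\|_{L^2(\mathsf m_E)}^2\le(1-c\delta^6)\operatorname{Var}_{\mathsf m_E}G .$$

The function $\mathsf{RT}G$ is again local and bounded by one. Iterating $n=\delta^{-8}$ times completes the proof. □

We now return to the trajectory in the Hilbert space, with $\Phi^+$ included.

**Lemma 4.4.** *If $g\in\mathrm{BL}$ depends only on the first $N$ modes, then*

$$\mathbb E\,\bigl|\mathbb E[g(z_n)\mid\mathcal F_0]-\Pi'(g)\bigr|\le CN^{-1/2}.$$

*Proof.* Put $E=H(u_0)+W(x_0)$. It is $\mathcal F_0$-measurable, and $|E/N-1|\le1/20$ outside a negligible event. With this value of $E$, let

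$$G_0(\theta)=g(u^\circ(\theta)),\qquad G_m=(\mathsf{RT})^mG_0,\qquad\theta_m=u_m/|u_m| .$$

When $E$ is out of range, set $G_m=0$.

Only $\Phi^+$ changes the value of $H+V$. On $\mathcal G\cap\{\sigma>n\}$, the total change is at most $n\tau L\delta^{30}$. Consequently,

$$|u_m-r(\theta_m)\theta_m|\le\delta^{22}\qquad\text{for }m\le n. \tag{20}$$

*Step 1: replacement, one step at a time.* Fix $m<n$. Let $\mathcal F_m^+$ be generated by $\mathcal F_m$ and the noise in $B(\theta_m)$. Obtain $\zeta^*$ from $\zeta$ by resampling the noise in $D_m\setminus B(\theta_m)$. By (9), given $\mathcal F_m^+$, the noise $\zeta^*$ is white outside $B(\theta_m)$. Thus

$$G_{n-m}(\theta_m,\zeta)=\mathbb E\bigl[G_{n-m-1}(S_{\zeta^*}\theta_m,\zeta^*)\mid\mathcal F_m^+\bigr]. \tag{21}$$

The event $\{\zeta^*\notin\mathcal G\}$ is negligible. To see this, note that $\zeta^*$ has the same law as the noise that equals $\zeta$ on $B(\theta_m)$ and an independent copy elsewhere. For each fixed centre of the ball, this is white noise. There are $\exp(O(N\log N))$ possible centres, whereas $\mathbb P(\mathcal G^c)\le\exp(-N^{3/2})$.

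By (10), outside a negligible event, the resampling affects neither the next step of the trajectory nor the noise in $B(\theta_{m+1})$. That step differs in two ways from the step defining $S_{\zeta^*}\theta_m$. Its initial point is displaced as in (20), and it feels the force $-\nabla_x\Phi^+(q(t))$. This force and its derivative in $a$ are $O(\delta^{30}L)$.

Condition on $\mathcal F_m^+$ and on all of $\zeta^*$ except the coefficients $a_i=\zeta^*(h_i)$. Apply Lemma 4.2 with $\rho=\delta^{22}$. Since $G_{n-m-1}$ is local, (21) gives

$$\mathbb E\,\Bigl|\mathbb E\bigl[G_{n-m-1}(\theta_{m+1},\zeta)-G_{n-m}(\theta_m,\zeta)\mid\mathcal F_m^+\bigr]\Bigr|\le C\delta^{20}.$$

The same bound holds with $\mathcal F_0\subset\mathcal F_m^+$ as the conditioning. Also $g(z_n)=G_0(\theta_n)+O(\delta L)$ outside a negligible event. Summing over $m$, we obtain

$$\mathbb E\,\bigl|\mathbb E[g(z_n)-G_n(\theta_0,\zeta)\mid\mathcal F_0]\bigr|\le\delta L. \tag{22}$$

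By polar coordinates and (16), the law of $(E,\theta_0,\zeta)$, restricted to $\mathcal G$ and to the stated range of $E$, is at most

$$C\,\frac{E^{N-1}e^{-E}}{(N-1)!}\,dE\,d\theta\,d\mathbb P .$$

By Lemma 4.3 we may therefore replace $G_n(\theta_0,\zeta)$ in (22) by $\mathsf m_E(G_0)$.

*Step 2: equivalence of ensembles.* Put $\Delta=N^{-1/2}+|E/N-1|$. On $\mathcal G$, formula (16) gives

$$\varrho=\exp\bigl(-(\Phi^-+U)(u^\circ)\bigr)+O(\Delta).$$

Write $\theta=\mathsf g/|\mathsf g|$ again. Then $u^\circ=s\,\mathsf g$, where the scalar $s$ satisfies $\|s-1\|_{L^2}\le C\Delta$. The point of $\mathcal H\times\mathcal H$ with coordinates $u=\mathsf g$ has the law of the first $N$ modes under $\Pi_0$. Its mean square norm is at most $2\operatorname{tr}\mathcal C$.

Since $g$ and $\Phi^-+U$ are bounded and Lipschitz in the Hilbert norm, it follows that $\mathsf m_E(G_0)=\Pi'(g)+O(\Delta)$. Finally, $\mathbb E[\Delta;\mathcal G]\le CN^{-1/2}$. □

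### 4.4. Correlations at One Scale

**Lemma 4.5.** *If $f,g\in\mathrm{BL}$ depend only on the first $N$ modes and $n\le m\le n_*$, then*

$$\bigl|\mathbb E[f(z_0)g(z_m)]-\Pi'(f)\Pi'(g)\bigr|\le CN^{-1/2}.$$

*Proof.* Put $l=m-n$. By invariance of $\Pi_\Phi$, we may replace $(z_0,z_m)$ by $(z_{-l},z_n)$ at a cost $O(\delta N)$.

Explore the noise backwards in time for $l$ steps, by starting from $(q,-v)$. This gives a set $D_l^-\supset D_0$ and a $\sigma$-algebra $\mathcal F_l^-$. Resample the noise in $D_l^-\setminus D_0$, and let $z_n^*$ be the endpoint of the forward trajectory in the new noise. By (9),

$$\mathbb E[g(z_n^*)\mid\mathcal F_l^-]=\mathbb E[g(z_n)\mid\mathcal F_0].$$

Lemma 4.1 applies to the backward trajectory. By (8), it also applies to the forward trajectory started at $z_{-l}$. So, outside a negligible event, there is no failure on the whole interval from $-l$ to $n$. A point of $D_l^-$ within distance one of the forward path then lies in $D_0$. Indeed, steps with distant indices are far apart, and steps with nearby indices are collinear up to $o(1)$.

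On this event $z_n^*=z_n$. Since $f(z_{-l})$ is $\mathcal F_l^-$-measurable, Lemma 4.4 gives the result. □

**Lemma 4.6.** *For Borel sets $A,A'$ and $m\le n_*$, the variance of $\mathbb Q(z_0\in A,\ z_m\in A'\mid\zeta)$ is negligible, uniformly in $A$, $A'$ and $m$.*

*Proof.* The variance equals the covariance of the corresponding indicators for two trajectories with independent initial points and the same noise.

Explore along the first trajectory, and obtain $\zeta^*$ by resampling all the noise in $D_m$. Then $\zeta^*$ is a white noise independent of $\mathcal F_m$. If the second trajectory is run in $\zeta^*$, it is independent of the first.

By (8), on $\{\zeta^*\in\mathcal G\}$, its position at a given step lies within $100$ of a given $X_l$ with probability at most $(\epsilon L)^N$. By a union bound and Lemma 4.1, outside a negligible event it never comes within distance one of $D_m$. It then coincides with the second trajectory run in $\zeta$. □

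*Proof of Proposition 3.2.* Let $d=\lfloor N^{1/4}\rfloor$, and let $P_d$ be the projection onto the first $d$ modes of $q$ and $v$. For $f\in\mathrm{BL}$,

$$\|f-f\circ P_d\|_{L^1(\Pi_0)}\le Cd^{1/2-\kappa}\le CN^{-\alpha_0}.$$

So it suffices to treat functions of $P_dz$.

Partition the ball of radius $N$ in the range of $P_d$ into sets of diameter at most $1/N$, and add its complement as one more set. At most $e^{\sqrt N}$ sets are needed. Each $f\circ P_d$ is within $C/N$, in $L^1(\Pi_0)$, of a step function for this partition that is bounded by one.

Apply Lemma 4.6 and Chebyshev's inequality to all pairs of sets and all $m\le n_*$. Outside a negligible set of noises, all these conditional probabilities differ negligibly from their means. Together with (8) and Lemma 4.5, this gives

$$\mathsf c_\Phi(m\tau)\le CN^{-\alpha_0}\qquad\text{for }n\le m\le n_* .$$

Between consecutive multiples of $\tau$, the projection $P_dz(t)$ moves by at most $\tau L$ in $L^1(\Pi_\Phi)$. The bound therefore extends to all $t\in[n\tau,n_*\tau]$. This interval contains $[\delta^{-8},\exp(N^{1/3})]$. □

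### 4.5. Passage to All Scales

*Proof of Theorems 3.1 and 3.2.* It suffices to approximate a given cylinder potential $\Phi_0$ in a given norm $\|\cdot\|_k$, with $k\ge4$. Let $k_1=k$, and let each $k_{j+1}$ be $k_j$ or $k_j+1$, as specified below. Take a large even integer $N_1$ and put

$$\delta_j=N_j^{-2bk_j},\qquad N_{j+1}=\delta_j^{-30},\qquad T_j=\delta_j^{-8}.$$

Then $k_j\le\log N_j$ for all $j$. Let $U_j+V_j$ be given by Table 1 with parameters $(N_j,k_j)$ and independent white noises. Set

$$\Phi=\Phi_0+\sum_{j\ge1}(U_j+V_j).$$

By Lemma 3.1, the series converges in $\mathcal P^k$ for every realization, and $\|\Phi-\Phi_0\|_k\le C_kN_1^{-2}$. If $k_j\to\infty$, it converges in $\mathcal P^\infty$.

Fix $j$, and condition on all the noises except the $j$-th. Put

$$\Phi^-=\Phi_0+\sum_{i<j}(U_i+V_i),\qquad\Phi^+=\sum_{i>j}(U_i+V_i).$$

For large $N_1$, the potential $\Phi^-$ depends only on the first $N_j/2$ coordinates and satisfies $\|\Phi^-\|_4\le\|\Phi_0\|_4+1$. Moreover, $\|\Phi^+\|_4\le N_{j+1}^{-1}=\delta_j^{30}$, and

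$$T_{j+1}=N_j^{960b^2k_jk_{j+1}}\le\exp(N_j^{1/3}).$$

Proposition 3.2 applies. By the Borel–Cantelli lemma, almost surely, for all large $j$,

$$\mathsf c_\Phi(t)\le CN_j^{-\alpha_0}\le C\,t^{-\alpha_*/k_{j+1}^2}\qquad\text{for }T_j\le t\le T_{j+1},\qquad\text{where }\alpha_*=\frac{\alpha_0}{960b^2}.$$

Taking $k_j=k$ for all $j$ proves Theorem 3.1.

For Theorem 3.2, put $k_{j+1}=k_j+1$ exactly when $\alpha(T_j)\le\alpha_*/(k_j+1)^2$. Then $k_j\to\infty$. From the first increase onwards, $\alpha(t)\le\alpha_*/k_{j+1}^2$ for $t\ge T_j$, which gives the stated rate. The first inequality above gives $\mathsf c_\Phi(t)\to0$. □

*Proof of Corollary 3.1.* Bounded Lipschitz functions are dense in $L^1(\Pi_\Phi)$ and $L^2(\Pi_\Phi)$, which gives (i). Each map $\Xi_\Phi^T$ is then mixing, and (ii) follows from Birkhoff's theorem. For (iii), sum the covariances and use the boundedness of $d\Pi_0/d\Pi_\Phi$. □

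## 5. Illustrations

### 5.1. HMC without Refreshment

Take $\Omega=I$, so that (2) is the flow of [2]. The potentials there are defined on a Sobolev-like space $\mathcal H^\ell$ with $\ell<\kappa-1/2$. That setting is recovered by taking $\mathcal H^\ell$ as our Hilbert space, which replaces $\kappa$ by $\kappa-\ell$. Potentials in $\mathcal P^4$ then satisfy Conditions 3.2 and 3.3 of [2].

For the potentials of Theorems 3.1 and 3.2, draw $q$ and $v$ once, independently, from $\pi_0$, and follow the exact flow. By Corollary 3.1, the law of $q(t)$ converges to $\pi$ on every Borel set. Averages along this one trajectory are consistent for every sampling interval $T$, including the period $2\pi$ of the linear flow.

Every probability density with respect to $\pi_0$ can be approximated in $L^1$ by normalized exponentials of cylinder potentials. Hence, under Condition 3.1, every target (1) is arbitrarily close in total variation to a target with a smooth potential whose flow is mixing.

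### 5.2. Wave Equations on the Circle

Fix $1/4<s<1/2$, and take $\mathcal H=H^s(\mathbb T)$, $\Omega=(1-\Delta)^{1/2}$ and $\mathcal C=\Omega^{2s-2}$. Condition 3.1 holds with $\kappa=1-s$ and $\mu=1$. System (2) becomes

$$\partial_t^2q-\Delta q+q+\nabla_{L^2}\Phi(q)=0,$$

and $\Pi_\Phi$ is its Gibbs measure, written in the variables $(q,\Omega^{-1}\partial_tq)$.

The embedding $H^s\subset L^4$ is compact. So, on any fixed ball of $H^s$, the functional $\frac14\int q^4$ is a $C^k$ limit of cylinder potentials, for every $k$. Theorem 3.2 therefore gives wave equations on the circle with smooth nonlinearities and mixing Gibbs measures, whose potentials are arbitrarily $C^k$-close on that ball to the potential of the cubic equation. These nonlinearities are nonlocal, and no conclusion follows for the cubic equation itself.

## 6. Conclusions

Under Condition 3.1, the deterministic flow (2) is mixing for a dense set of potentials in $\mathcal P^\infty$, and polynomially mixing for a dense set in each $\mathcal P^k$ with $k\ge4$. Cylinder potentials are also dense, and their flows are not even ergodic. The property cannot therefore hold on an open set.

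Three mechanisms combine in the proof:

- Unused modes keep the trajectory away from its past. In high dimension this needs only a bound on the noise in one prescribed direction, together with the friction in (5).
- Unexplored parts of the potential then act as fresh noise. The resulting loss of variance does not depend on the stability of the underlying dynamics, because that dynamics preserves measure.
- One scale starts to act after a time polynomial in $N$, for fixed $k$, and remains effective for a stretched-exponential time. The next scale takes over well before then.

Several questions remain open. The exponent $\alpha_*/k^2$ has not been optimized, and we do not know whether a $C^\infty$ potential can give polynomial decay. We do not treat analytic potentials, local nonlinearities, or the Metropolis-adjusted integrator of [2] at a fixed step size.

## Appendix: Gaussian fields

**Lemma A.1.** *For large $N$ there is a smooth, nonnegative, radially nonincreasing function $\chi$, supported in the unit ball, that satisfies (6).*

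*Proof.* Put $\chi_j=(1-|X|^2)_+^j$, and let $r=|\beta|\le N/2$. Induction on $r$ gives $|\partial^\beta\chi_N|\le(3N)^r\chi_{N-r}$. By the beta integral,

$$\frac{\|\chi_{N-r}\|_{L^2}^2}{\|\chi_N\|_{L^2}^2}=\prod_{i=2N-2r+1}^{2N}\frac{i+N/2}i\le\Bigl(\frac32\Bigr)^{2r}.$$

Hence $\|\partial^\beta\chi_N\|_{L^2}\le(5N)^r\|\chi_N\|_{L^2}$. Convolve with a radially nonincreasing mollifier of sufficiently small support, rescale the support to the unit ball, and normalize. The result has derivative norms at most $2(10N)^r$, which is at most $N^{2r}$ for $r\ge1$. □

**Lemma A.2.** *Let $A\subset\mathbb R^N$ be a deterministic Borel set, let $k\le\log N$, and put*

$$\mathsf S=\max_{0\le r\le k}\ \sup_{|X|\le N/\epsilon}N^{-3r}\,\bigl\|D^r\bigl(\chi*(\mathbf 1_A\zeta)\bigr)(X)\bigr\| .$$

*For large $N$ and all $s\ge N$, we have $\mathbb P(\mathsf S>s)\le e^{-s^2/10}$.*

*Proof.* Let $|\beta|\le k$. By (6), the centred Gaussian field $N^{-2|\beta|}\partial^\beta\chi*(\mathbf 1_A\zeta)$ has variance at most one. Its increments have $L^2$ norm at most $N^3|X-X'|$. Dudley's entropy bound [1, Theorem 1.3.3] shows that its expected absolute supremum over the ball is $O(\sqrt{N\log(N/\epsilon)})=o(N)$.

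By the Borell–TIS inequality [1, Theorem 2.1.1], the supremum of a Gaussian field with variance at most one exceeds its mean by $s'$ with probability at most $e^{-s'^2/2}$. Our absolute supremum therefore exceeds $s$ with probability at most $2e^{-s^2/8}$.

There are at most $(N+1)^k$ multi-indices, and the norm of an $r$-linear form is at most $N^{r/2}$ times its largest entry. A union bound completes the proof. □
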